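# On the Exact and Accelerated Convergence Rate of the Stochastic Aggregated Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic aggregated gradient method in which each stored component gradient is refreshed with probability $\eta$ per iteration. For quadratic objectives, Öztoprak obtained the convergence factor $1-\eta^2/\kappa$ from a recursion for conditional means. We bound the mean-square rate, for every steplength and every $\eta$, by the largest root of two explicit quartics. The bound is the exact worst-case rate under a divisibility condition on the parameters. It shows that the method accelerates, although it has no momentum term. As the number of components grows, its best factor tends to the optimal full-gradient factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, while an expected fraction of at most $4/\sqrt\kappa$ of the gradients is evaluated per iteration. We find the exact order of the remaining gap, and we prove global and local accelerated rates for non-quadratic objectives.

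**2010 AMS Classification:** 90C25, 90C15

**Keywords:** Finite-sum optimization, aggregated gradient, mean-square convergence, acceleration.

## 1. Introduction

Let $f_1,\dots,f_N:\mathbb R^n\to\mathbb R$ be smooth convex functions. The problem of interest is

$$\min_{x\in\mathbb R^n}F(x),\qquad F(x)=\frac1N\sum_{i=1}^N f_i(x). \tag{1.1}$$

Suppose that $F$ is $\mu$-strongly convex, $\nabla F$ is $L$-Lipschitz, and each $\nabla f_i$ is $\Lambda$-Lipschitz. Put

$$\kappa=\frac L\mu,\qquad \nu=\frac{\Lambda}{N\mu}.$$

Thus $\nu$ is small when there are many components. Aggregated gradient methods take steps $x_{k+1}=x_k-\alpha y_k$, with $y_k$ formed from a table of past component gradients. The results closest to ours are the following.

- *SAG* refreshes one random entry and lets $y_k$ be the table average. Schmidt, Le Roux and Bach [15] proved the rate $1-\min\{\mu/(16\Lambda),1/(8N)\}$ for $\alpha=1/(16\Lambda)$. Morin and Giselsson [10] proved convergence for $\alpha<1/(2\Lambda)$. Zhu, Heath and Mitra [16] gave a short high-probability analysis with a smaller steplength.
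- *SAGA* [3] reweights the new gradients to make $y_k$ unbiased. With batches of size $\eta N$, it gains a constant factor in $O(\kappa+(1+\nu)/\eta)$ iterations [5, 14].
- *Generalized SAG*, studied by Öztoprak [12], refreshes each entry with probability $\eta$ and uses the table average. Theorem 3.1 and Corollary 3.3 of [12] give the factor $1-\theta\eta^2/\kappa$ on quadratics, for $\alpha=\theta\eta/L$ and $\theta\le1$. The linear system used there propagates conditional means, so the quantity it controls is $\|E x_k-x_*\|$. For general $F$, the factor stated in [12] is $1-\theta\eta^2/\kappa^2$.

All these linear rates require at least order $\kappa$ iterations to gain a constant factor, whatever the batch size. We show that generalized SAG, with no change to the algorithm, is much faster.

1. On quadratics we find its worst-case mean-square rate $R$ and its steplength threshold (Theorem 3.1). Both are exact when $N\mu/\Lambda$ and $NL/\Lambda$ are integers, and are valid guarantees otherwise.
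2. For all parameter values, the best steplength needs $\Theta(\eta\kappa+(1+\nu)/\eta)$ iterations per constant factor on worst-case quadratics (Corollary 3.3). For $\nu\le1$, a suitable $\eta$ gives $O(\sqrt\kappa)$ iterations and $O(N)$ component gradients simultaneously.
3. For $\kappa\ge100$ and $\nu\le1/8$ (Corollary 3.4),
$$\inf_{\alpha,\eta}\sqrt R=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}+\Theta\Big(\frac{\nu^{1/3}}{\sqrt\kappa}\Big).$$
In high dimension, the first term is the best possible factor for methods that move in the span of full gradients [11, Theorem 2.1.13].
4. For general $F$, the upper bound in item 2 acquires only the term $\delta/\mu$, where $\delta$ is the oscillation of $\nabla^2F$ (Theorem 3.2). We also treat Lipschitz Hessians and recover the rate $R$ locally (Corollaries 3.5 and 3.6).

The mechanism is that the table average behaves like the momentum in Polyak's heavy-ball method [13]. Mitliagkas et al. [9] observed that geometric staleness produces momentum in expectation. Our task is to control the fluctuations around that mean without losing a constant.

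Acceleration is known for stochastic methods with *explicit* momentum, including mini-batch heavy ball on quadratics [2, 4, 8] and Katyusha [1]. Katyusha needs fewer component gradients than SAG when $\nu\gg1$, and we do not improve on that count. Our rate equation is an analogue of the Malthusian equation that Lee et al. [8] derived for mini-batch heavy ball on high-dimensional random data. Here the dimension and the data are arbitrary.

Section 2 reduces the algorithm to a recursion in two vectors and one scalar. Section 3 contains the convergence results.

**Notation.** Norms are Euclidean or spectral. We write $D_f(u,z)=f(u)-f(z)-\langle\nabla f(z),u-z\rangle$. The symbol $E_k$ denotes expectation conditional on all draws before iteration $k$.

## 2. The Generalized Stochastic Aggregated Gradient Algorithm

Fix $\alpha>0$ and $\eta\in(0,1)$, and put $\beta=1-\eta$. Starting from arbitrary points $x_0,z_0^1,\dots,z_0^N$, the algorithm sets

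$$z_{k+1}^i=\begin{cases}x_k,&\xi_k^i=1,\\ z_k^i,&\xi_k^i=0,\end{cases}\qquad y_k=\frac1N\sum_{i=1}^N\nabla f_i(z_{k+1}^i),\qquad x_{k+1}=x_k-\alpha y_k. \tag{2.1}$$

The middle formula also defines $y_{-1}$.

**Assumptions.**

**A.1.** $F$ is twice continuously differentiable and $\mu I\preceq\nabla^2F\preceq LI$, with $\mu>0$.

**A.2.** Each $f_i$ is convex and has a $\Lambda$-Lipschitz gradient, where $L\le\Lambda\le NL$.

**A.3.** The $\xi_k^i$ are independent Bernoulli variables with mean $\eta$.

These assumptions hold throughout. For a convex differentiable $f$, the following are equivalent [11, Theorem 2.1.5]: $\nabla f$ is $\Lambda$-Lipschitz; $D_f(u,z)\le\frac\Lambda2\|u-z\|^2$ for all $u,z$; and

$$\|\nabla f(u)-\nabla f(z)\|^2\le2\Lambda D_f(u,z)\quad\text{for all }u,z. \tag{2.2}$$

Convex components satisfy $D_{f_i}\le ND_F$, so $\Lambda=NL$ is always admissible. Hence convexity is the only real restriction in A.2. Note also that $\nu\le\kappa$.

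We normalize the minimizer to $x_*=0$ and the optimal value to $F(0)=0$. Write $F_k=F(x_k)$ and $g_k=\nabla F(x_k)$, and define

$$B_k=\frac1N\sum_iD_{f_i}(x_k,z_k^i),\qquad T_k=\frac1N\sum_iD_{f_i}(0,z_k^i).$$

A related average of Bregman distances appears in the analysis of SAGA [3].

**Lemma 2.1.** *We have*

$$y_k=\beta y_{k-1}+\eta g_k+w_k,\qquad E_kw_k=0,\qquad E_k\|w_k\|^2\le\frac{2\eta\beta\Lambda}{N}B_k, \tag{2.3}$$

$$E_kT_{k+1}=\beta T_k+\eta\big(\langle g_k,x_k\rangle-F_k\big), \tag{2.4}$$

$$B_k=F_k-\langle y_{k-1},x_k\rangle+T_k,\qquad T_k\ge\sup_u\{\langle y_{k-1},u\rangle-F(u)\}\ge\frac{\|y_{k-1}\|^2}{2L}. \tag{2.5}$$

*The variance bound in (2.3) is an equality if (2.2) is an equality for every $f_i$.*

*Proof.* Let $d^i=\nabla f_i(x_k)-\nabla f_i(z_k^i)$. Then $w_k=N^{-1}\sum_i(\xi_k^i-\eta)d^i$, so $E_kw_k=0$ and $E_k\|w_k\|^2=\eta\beta N^{-2}\sum_i\|d^i\|^2$. Applying (2.2) gives (2.3). Next, $E_kT_{k+1}=\beta T_k+\eta D_F(0,x_k)$, which is (2.4). Finally, for every $u$,

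$$0\le\frac1N\sum_iD_{f_i}(u,z_k^i)=F(u)-\langle y_{k-1},u\rangle+T_k.$$

Together with $F(u)\le\frac L2\|u\|^2$, this gives (2.5). □

We therefore work with the state $S_k=(x_k,y_{k-1},T_k)$. The size of a state $S=(x,y,T)$ is $[S]=\|x\|^2+\|y\|^2+|T|$. For a positive definite matrix $H$, define

$$\Psi(x,y,T)=\Big(x-\alpha y^+,\ y^+,\ \beta T+\frac\eta2\langle x,Hx\rangle\Big),\qquad y^+=\beta y+\eta Hx,$$

$$b(x,y,T)=\frac12\langle x,Hx\rangle-\langle y,x\rangle+T.$$

If $F(x)=\frac12\langle x,Hx\rangle$, Lemma 2.1 says that $E_kS_{k+1}=\Psi(S_k)$ and $B_k=b(S_k)$.

On an eigenvector of $H$ with eigenvalue $\lambda$, the first two components of $\Psi$ form a linear map with characteristic polynomial

$$\omega^2-s_\lambda\omega+\beta,\qquad s_\lambda=1+\beta-\alpha\eta\lambda.$$

Let $\omega_1,\omega_2$ be its roots, and let $m_\lambda=\max|\omega_i|$. Then $m_\lambda\ge\sqrt\beta$, and $m_\lambda$ is a nondecreasing function of $|s_\lambda|$. Define

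$$\Delta_\lambda(r)=(r+\beta)^2-s_\lambda^2r=(r-\omega_1^2)(r-\omega_2^2),$$

$$\begin{aligned}J_\lambda(r)&=\alpha\lambda(r-\beta+\eta)(r+\beta)+2(r-\beta)(r+\beta-s_\lambda)\\&=\alpha\lambda\big[4\eta r-(1-r)(r+\beta)\big]-2(1-r)(r-\beta).\end{aligned} \tag{2.6}$$

The convergence rate will be a root of the monic quartic

$$P_\lambda(r)=(r-\beta)^2\Delta_\lambda(r)-\sigma rJ_\lambda(r),\qquad \sigma=\frac{\alpha\eta\beta\Lambda}{N}. \tag{2.7}$$

The next lemma computes the discounted effect of one unit of noise on all later values of $B_k$.

**Lemma 2.2.** *Take $n=1$ and $H=\lambda>0$. For $r>m_\lambda^2$,*

$$K_\lambda(r):=\sum_{j\ge1}r^{-j}\,b\big(\Psi^{j-1}(-\alpha,1,0)\big)=\frac{\alpha rJ_\lambda(r)}{2(r-\beta)^2\Delta_\lambda(r)}. \tag{2.8}$$

*This function is positive and strictly decreasing. The quartic $P_\lambda$ has exactly one root $r_\lambda$ in $(m_\lambda^2,\infty)$. On this interval,*

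$$r\ge r_\lambda\iff P_\lambda(r)\ge0\iff\frac{2\eta\beta\Lambda}{N}K_\lambda(r)\le1, \tag{2.9}$$

*and the three equalities occur together.*

*Proof.* Write $s=s_\lambda$. Let $u_0=0$, $u_1=1$ and $u_{j+1}=su_j-\beta u_{j-1}$. By induction,

$$\Psi^{j-1}(-\alpha,1,0)=(-\alpha u_j,\ u_j-u_{j-1},\ \hat T_j),\qquad \hat T_1=0,\quad \hat T_{j+1}=\beta\hat T_j+\tfrac12\eta\lambda\alpha^2u_j^2.$$

All series below converge absolutely, because $u_j=O(jm_\lambda^j)$ and $r>m_\lambda^2\ge\beta$. Put $X=\sum_{j\ge1}r^{-j}u_j^2$ and $Y=\sum_{j\ge1}r^{-j}u_ju_{j-1}$. The recurrence gives

$$rY=sX-\beta Y,\qquad rX-1=s^2X-2s\beta Y+\beta^2X/r.$$

Hence

$$Y=\frac{sX}{r+\beta},\qquad X=\frac{r(r+\beta)}{(r-\beta)\Delta_\lambda(r)}.$$

Substituting into $K_\lambda(r)=\frac{\lambda\alpha^2}{2}\big(1+\frac{\eta}{r-\beta}\big)X+\alpha(X-Y)$ proves (2.8).

For monotonicity, let $v_j=u_j-u_{j-1}-\beta^{j-1}$. Then $v_1=0$ and $v_{j+1}=\beta v_j+\eta(-\lambda\alpha u_j)$. Convexity of the square gives $\hat T_j\ge v_j^2/(2\lambda)$ by induction. Thus $b_j:=b(-\alpha u_j,v_j,\hat T_j)\ge0$, and

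$$K_\lambda(r)=\sum_{j\ge1}r^{-j}\big(b_j+\alpha\beta^{j-1}u_j\big)=\sum_{j\ge1}r^{-j}b_j+\frac{\alpha}{r-s\beta+\beta^3/r}.$$

The last denominator equals $(r-\beta\omega_1)(r-\beta\omega_2)/r$. It is positive because $r>\beta m_\lambda$, and strictly increasing because $r^2>\beta^3$. So $K_\lambda$ is positive and strictly decreasing.

Since $P_\lambda$ is monic, the remaining claims follow once we show $P_\lambda(m_\lambda^2)<0$. The first term of (2.7) vanishes at $m_\lambda^2$, so we need $J_\lambda(m_\lambda^2)>0$.

If $s^2\le4\beta$, then $m_\lambda^2=\beta$ and $J_\lambda(\beta)=2\alpha\lambda\eta\beta>0$. Otherwise let $\omega$ be the real root of larger modulus. Using $\omega^2+\beta=s\omega$ and $\alpha\eta\lambda=(1-\omega)(1-\beta/\omega)$, we get

$$J_\lambda(\omega^2)=\frac{s(1-\omega)}\eta\Big[(\omega-\beta)(\omega^2+1-2\beta)-2\eta(\omega^2-\beta)\Big]=\frac{s(\omega+\beta)(1-\omega)^3}{\eta}.$$

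Since $|\omega|>\beta$, the numbers $s$ and $\omega+\beta$ have the same sign. Also $1-\beta/\omega>0$, which forces $1-\omega>0$. Hence $J_\lambda(\omega^2)>0$. □

## 3. Convergence Results

We first prove the two main theorems and then derive their consequences for quadratic and general objectives. By Lemma 2.2, $r_\lambda$ is the largest real root of $P_\lambda$. Define

$$R=\max\{r_\mu,r_L\},\qquad \bar\alpha=\frac{2(2-\eta)}{\eta L+4\beta\Lambda/(\eta N)}.$$

**Theorem 3.1.** *Let $\alpha>0$ and $\eta\in(0,1)$.*

*(a) If $F$ is quadratic, then $E\|x_k-x_*\|^2=O(R^k)$ from every initial state.*

*(b) If $N\mu/\Lambda$ and $NL/\Lambda$ are integers, there is a quadratic problem on $\mathbb R^2$ satisfying A.1 and A.2 for which*

$$\limsup_{k\to\infty}R^{-k}E\|x_k-x_*\|^2>0.$$

*The problem and the initial state do not depend on $\alpha$ or $\eta$.*

*(c) $R<1$ if and only if $\alpha<\bar\alpha$.*

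*Proof.* (a) Let $H=\nabla^2F$ have eigenvalues $\lambda_1,\dots,\lambda_n$. For $r>\max_lm_{\lambda_l}^2$, define

$$W(S)=\sum_{j\ge0}r^{-j}b(\Psi^jS)=Q(x,y)+\frac{r}{r-\beta}T.$$

The series converges for every $S$. The quadratic form $Q$ splits along an orthonormal eigenbasis of $H$. Writing $w^{(l)}$ for coordinates in that basis, we have

$$W(\Psi S)=r\big(W(S)-b(S)\big),\qquad Q(-\alpha w,w)=r\sum_lK_{\lambda_l}(r)\,(w^{(l)})^2.$$

The first two components of $S_{k+1}-E_kS_{k+1}$ are $(-\alpha w_k,w_k)$, and $W$ is linear in the third. Therefore

$$E_kW(S_{k+1})=rW(S_k)-rB_k+r\sum_lK_{\lambda_l}(r)\,E_k(w_k^{(l)})^2. \tag{3.1}$$

By (2.5), all states lie in the closed set $\mathcal C=\{S:T\ge\frac12\langle y,H^{-1}y\rangle\}$. Convexity of $y\mapsto\langle y,H^{-1}y\rangle$ gives $\Psi(\mathcal C)\subset\mathcal C$. On $\mathcal C$,

$$b(S)=\tfrac12\|H^{-1/2}(Hx-y)\|^2+\big(T-\tfrac12\langle y,H^{-1}y\rangle\big)\ge0.$$

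Suppose that $S\in\mathcal C$ and $W(S)=0$. Then $b(S)=0$, so $y=Hx$, $T=F(x)$ and $\Psi S=(x-\alpha y,y,T)$. Now $b(\Psi S)=0$ gives $y=H(x-\alpha y)$, and hence $S=0$. Both $W$ and $[\,\cdot\,]$ are multiplied by $a^2$ under the scaling $(x,y,T)\mapsto(ax,ay,a^2T)$, which preserves $\mathcal C$. By compactness, there are $c_1,c_2>0$ with

$$c_1[S]\le W(S)\le c_2[S]\qquad(S\in\mathcal C). \tag{3.2}$$

We now take $r=R$. This is allowed, since $m_\lambda^2\le\max\{m_\mu^2,m_L^2\}<R$ for all $\lambda\in[\mu,L]$. Both $s_\lambda$ and $J_\lambda(R)$ are affine in $\lambda$, so $\lambda\mapsto P_\lambda(R)$ is concave. It is nonnegative at $\mu$ and $L$, and hence on $[\mu,L]$. By (2.9) and (2.3), the last term of (3.1) is at most $RB_k$. Thus $E_kW(S_{k+1})\le RW(S_k)$, and (3.2) proves (a).

(b) Consider first the scalar problem

$$f_i(x)=\tfrac12\Lambda x^2\quad(i\le N'),\qquad f_i(x)=0\quad(i>N'), \tag{3.3}$$

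with $1\le N'\le N$ and $x_0\ne0$. Here $H=\lambda=N'\Lambda/N$, and the variance bound (2.3) is an equality. Taking $r=r_\lambda$ in (3.1) gives

$$EW(S_k)=r_\lambda^kW(S_0),\qquad W(S_0)>0.$$

Suppose that $Ex_k^2=o(r_\lambda^k)$. Since $ET_{k+1}=\beta ET_k+\frac12\eta\lambda Ex_k^2$ and $r_\lambda>\beta$, we would have $ET_k=o(r_\lambda^k)$. Then (2.5) and (3.2) would give $EW(S_k)=o(r_\lambda^k)$, a contradiction. Hence $\limsup r_\lambda^{-k}Ex_k^2>0$.

Now take separable components on $\mathbb R^2$, using (3.3) with $N'=N\mu/\Lambda$ in the first coordinate and $N'=NL/\Lambda$ in the second. Start from $x_0=(1,1)$. Each coordinate follows the scalar algorithm, which proves (b).

(c) Direct substitution gives

$$P_\lambda(1)=\alpha\eta^3\lambda\Big[2(1+\beta)-\alpha\eta\lambda-\frac{4\alpha\beta\Lambda}{\eta N}\Big]. \tag{3.4}$$

If $r_\lambda<1$, then $P_\lambda(1)>0$. Conversely, $P_\lambda(1)>0$ implies $|s_\lambda|<1+\beta$, so $m_\lambda<1$, and (2.9) gives $r_\lambda<1$. The bracket in (3.4) is smallest at $\lambda=L$, where it is positive exactly when $\alpha<\bar\alpha$. □

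Even for the least favorable value $\Lambda=NL$, we have $\bar\alpha=2\eta/((2-\eta)L)$. So Theorem 3.1 gives mean-square convergence on the whole range $\alpha\le\eta/L$ of [12]. For $\nu\le1$ and $\eta=\kappa^{-1/2}$, the threshold $\bar\alpha$ exceeds $\eta/L$ by a factor of order $\kappa$.

The second theorem has explicit constants and covers every $F$. Define

$$\delta=\sup_{x,x'}\|\nabla^2F(x)-\nabla^2F(x')\|\le L-\mu,\qquad \bar\alpha_\delta=\frac{2(2-\eta)}{\eta L+4\beta\Lambda/(\eta N)+\beta\delta/2}.$$

For quadratics $\delta=0$, and $\bar\alpha_\delta$ is the threshold $\bar\alpha$.

**Theorem 3.2.** *If $\alpha=\theta\bar\alpha_\delta$ with $\theta\in(0,1)$, then*

$$EF(x_k)-F(x_*)\le C_0\Big(1-\min\Big\{\frac{(1-\theta)\eta}{16},\frac{\alpha\mu}{2}\Big\}\Big)^k,$$

*where $C_0=\frac{16}{1-\theta}\big(F_0+B_0+\frac\alpha\eta\|y_{-1}\|^2\big)+\frac\eta\alpha\|x_0\|^2$.*

*Proof.* Define

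$$\mathcal E_k=(1+\beta)F_k+\alpha\beta\langle g_k,y_{k-1}\rangle+\frac{\alpha\beta^2}{\eta}\|y_{k-1}\|^2,\qquad \Phi_k=\frac{\eta}{2\alpha}\|x_k\|^2-\beta\langle x_k,y_{k-1}\rangle.$$

Energies and cross terms of this kind are familiar from the deterministic heavy-ball method; see [6, 17]. We combine them with $B_k-F_k$, which absorbs the noise.

*Step 1: three identities.* Let $a_k=D_F(x_{k+1},x_k)$ and $a_k'=D_F(x_k,x_{k+1})$. By definition,

$$F_{k+1}=F_k-\alpha\langle g_k,y_k\rangle+a_k,\qquad F_{k+1}+\alpha\langle g_{k+1},y_k\rangle=F_k-a_k'.$$

Since $\beta^2/\eta=1/\eta-(1+\beta)$, it follows that

$$\mathcal E_{k+1}=(1+\beta)F_k+\frac\alpha\eta\langle y_k,y_k-\eta g_k\rangle+a_k-\beta a_k'-\alpha(1+\beta)\|y_k\|^2.$$

By (2.3), $E_k\langle y_k,y_k-\eta g_k\rangle=\langle\beta y_{k-1}+\eta g_k,\beta y_{k-1}\rangle+E_k\|w_k\|^2$. Therefore

$$E_k\mathcal E_{k+1}=\mathcal E_k+E_k\Big[a_k-\beta a_k'-\alpha(1+\beta)\|y_k\|^2+\frac\alpha\eta\|w_k\|^2\Big]. \tag{3.5}$$

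Next, (2.5) gives $B_{k+1}-F_{k+1}=T_{k+1}-\langle y_k,x_k\rangle+\alpha\|y_k\|^2$. With (2.3) and (2.4), this yields

$$E_k(B_{k+1}-F_{k+1})=B_k-F_k-\eta B_k+\alpha E_k\|y_k\|^2. \tag{3.6}$$

Finally, expanding $x_{k+1}=x_k-\alpha y_k$ gives

$$E_k\Phi_{k+1}=\Phi_k-\eta\langle g_k,x_k\rangle+\alpha(\beta+\eta/2)E_k\|y_k\|^2. \tag{3.7}$$

*Step 2: a Lyapunov function.* Put $h_1=\alpha\eta L/2$ and $h_2=2\alpha\beta\Lambda/(\eta N)$. Let $h_3\ge0$ and $t>0$ be any numbers with

$$h_1+h_2+h_3+4t=1+\beta.$$

In particular, $t<1/2$. Set

$$V_k=\mathcal E_k+(h_2+t)(B_k-F_k)+t\Phi_k+t\alpha\|y_{k-1}\|^2.$$

We claim that

$$t\Big(F_k+B_k+\frac{\alpha}{2\eta}\|y_{k-1}\|^2\Big)\le V_k\le4\Big(F_k+B_k+\frac\alpha\eta\|y_{k-1}\|^2\Big)+\frac{t\eta}{\alpha}\|x_k\|^2. \tag{3.8}$$

Write $U=\alpha\beta^2\|y_{k-1}\|^2/\eta$. Young's inequality and $\|g_k\|^2\le2LF_k$ give, for every $c>0$,

$$\alpha\beta|\langle g_k,y_{k-1}\rangle|\le cU+\frac{h_1}{c}F_k,\qquad -\frac U2\le\Phi_k\le\frac\eta\alpha\|x_k\|^2+\frac U2.$$

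The choice $c=1$ proves the upper bound in (3.8). The choice $c=1-t$ gives

$$V_k\ge\Big(3t-\frac{th_1}{1-t}\Big)F_k+tB_k+\frac{t\alpha}{2\eta}(\beta^2+2\eta)\|y_{k-1}\|^2.$$

Since $h_1\le2(1-t)$ and $\beta^2+2\eta\ge1$, the lower bound follows.

*Step 3: contraction.* Define

$$e_k=\max\{0,\ \beta(a_k-a_k')-h_3\alpha\|y_k\|^2\}.$$

Since $\eta a_k\le h_1\alpha\|y_k\|^2$, we have $a_k-\beta a_k'\le(h_1+h_3)\alpha\|y_k\|^2+e_k$. Also, (2.3) gives $\frac\alpha\eta E_k\|w_k\|^2\le h_2\eta B_k$.

Combine (3.5)–(3.7) with the weights in $V_k$. The resulting coefficient of $\alpha E_k\|y_k\|^2$ is at most $h_1+h_2+h_3+3t-(1+\beta)<0$. Using $\langle g_k,x_k\rangle\ge F_k+\frac\mu2\|x_k\|^2$ and then (3.8), we obtain

$$\begin{aligned}E_k(V_{k+1}-e_k)&\le V_k-t\eta\Big(F_k+B_k+\frac\alpha\eta\|y_{k-1}\|^2+\frac\mu2\|x_k\|^2\Big)\\&\le\Big(1-\min\Big\{\frac{t\eta}4,\frac{\alpha\mu}2\Big\}\Big)V_k.\end{aligned} \tag{3.9}$$

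It remains to control $e_k$. With $v=-\alpha y_k$, Taylor's formula gives

$$a_k-a_k'=\int_0^{1/2}(1-2s)\big\langle v,\big[\nabla^2F(x_k+sv)-\nabla^2F(x_k+(1-s)v)\big]v\big\rangle\,ds\le\frac\delta4\|v\|^2. \tag{3.10}$$

Choose $h_3=\alpha\beta\delta/4$. Then $e_k=0$ and $t=(1+\beta)(1-\theta)/4\ge(1-\theta)/4$. Iterating (3.9) and applying (3.8) completes the proof. □

### 3.1. Quadratic Case

We first find the best rate for each $\eta$, up to an absolute constant and without any divisibility condition. Put

$$\Gamma=\frac1\eta+\eta\kappa+\frac{\beta\nu}{\eta}.$$

This has the same order as $\eta\kappa+(1+\nu)/\eta$. Indeed, either $\beta\ge1/2$, or $\eta>1/2$ and $\nu/\eta\le4\eta\kappa$.

**Corollary 3.3.** *(a) If $F$ is quadratic and $\alpha=\bar\alpha/2$, then*

$$EF(x_k)-F(x_*)\le C_0\Big(1-\frac1{32\Gamma}\Big)^k.$$

*(b) For all $0<\mu\le L\le\Lambda\le NL$, there are a quadratic problem satisfying A.1 and A.2 and an initial state such that, for every $\alpha$ and $\eta$,*

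$$\limsup_{k\to\infty}\big(E\|x_k-x_*\|^2\big)^{1/k}\ge1-\frac{17}{\Gamma}.$$

*Proof.* Part (a) is Theorem 3.2 with $\theta=1/2$, because $\eta\ge1/\Gamma$ and $\alpha\mu\ge1/(4\Gamma)$.

For (b), use separable components on $\mathbb R^2$ and $x_0=(1,1)$. In the first coordinate, give every component curvature $\mu$. In the second, give $N'=\lceil NL/\Lambda\rceil$ components curvature $\Lambda'=NL/N'\in[\Lambda/2,\Lambda]$, and the others curvature zero. Both coordinates have the form (3.3), with $\mu$ and $\Lambda'$ in place of $\Lambda$.

Let $r$ be the limit superior in (b). We may assume $r<1$. By the proof of Theorem 3.1(b) and by (3.4), the two coordinates give

$$r\ge m_\mu^2\ge\beta,\qquad \alpha\mu\le\frac{4}{\eta\kappa+2\beta\nu/\eta}.$$

We claim that $1-m_\mu^2\le4\alpha\mu$. If $s_\mu\ge2\sqrt\beta$, the roots are $m_\mu$ and $\beta/m_\mu\le\sqrt\beta$. The identity $\alpha\eta\mu=(1-m_\mu)(1-\beta/m_\mu)$ and the bound $1-\sqrt\beta\ge\eta/2$ then give $1-m_\mu\le2\alpha\mu$. Otherwise $\alpha\eta\mu>(1-\sqrt\beta)^2\ge\eta^2/4$, so $1-m_\mu^2\le\eta<4\alpha\mu$.

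Thus $1-r\le\min\{\eta,4\alpha\mu\}$, and $\Gamma(1-r)\le1+16$. □

The choice $\eta=\frac12\sqrt{(1+\nu)/\kappa}$ minimizes $\Gamma$ up to a constant and gives

$$\Gamma\le\frac52\sqrt{(1+\nu)\kappa},\qquad \eta N\Gamma\le\frac54\Big(N+\frac\Lambda\mu\Big).$$

If $z_0^i=x_0$ for all $i$, then $C_0=O(\Gamma^2F_0)$. For $\nu\le1$, expected relative accuracy $\varepsilon$ therefore takes $O(\sqrt\kappa\log(2\kappa/\varepsilon))$ iterations and $O(N\log(2\kappa/\varepsilon))$ component gradients in expectation.

The quartic (2.7) also determines the leading constant and the order of the next term. Let $\rho_*=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

**Corollary 3.4.** *If $\kappa\ge100$ and $\nu\le1/8$, then*

$$\rho_*+\frac{\nu^{1/3}}{100\sqrt\kappa}\ \le\ \inf_{\alpha,\eta}\sqrt R\ \le\ \rho_*+\frac{3\nu^{1/3}}{\sqrt{\kappa-1}}.$$

*The upper bound holds for*

$$\alpha=\frac1{\sqrt{\mu L}},\qquad \eta=\frac{4q}{(1+q)^2}\le\frac4{\sqrt\kappa},\qquad q=(1+\nu^{1/3})\sqrt\kappa.$$

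*Proof. Upper bound.* These are Polyak's parameters for a slightly enlarged spectral interval, a device also used in [2]. Put $\epsilon=\nu^{1/3}$. Then $\sqrt\beta=(q-1)/(q+1)\le\rho_*+2\epsilon/\sqrt\kappa$. For $\lambda\in\{\mu,L\}$,

$$4\beta-s_\lambda^2=\alpha^2\eta^2\Big(\lambda-\frac{\mu}{1+\epsilon}\Big)\big((1+\epsilon)L-\lambda\big)\ge\alpha^2\eta^2\lambda\epsilon(L-\mu).$$

In particular, $m_\lambda^2=\beta$. Let $d=\epsilon/\sqrt{\kappa-1}$ and $r=(\sqrt\beta+d)^2$. The hypotheses give $\sqrt r\le\rho_*+3d<1$, so $J_\lambda(r)\le4\alpha\eta\lambda$ by (2.6). Moreover,

$$\Delta_\lambda(r)=(r-\beta)^2+r(4\beta-s_\lambda^2),\qquad (r-\beta)^2\ge4\beta d^2.$$

Consequently,

$$P_\lambda(r)\ge r\alpha^2\eta^2\lambda\big[4\beta d^2\epsilon(L-\mu)-4\beta\nu\mu\big]=0.$$

By (2.9), $R\le r$.

*Lower bound.* Fix any $\alpha,\eta$, and put $\rho=\sqrt R$, $\gamma=\rho-\rho_*$ and $u=R-\beta>0$. We may assume $\gamma\le1/(100\sqrt\kappa)$. Then $1-\rho\ge1.8/\sqrt\kappa$.

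Since $\Delta_\lambda(R)>0$, we have $\rho|s_\lambda|<R+\beta$ for $\lambda\in\{\mu,L\}$. Hence

$$0<A:=R+\beta-\rho s_\mu=\rho\big[\alpha\eta\mu-(1-\rho)^2\big]-(1-\rho)u,$$

$$0<R+\beta+\rho s_L\le\rho\big[(1+\rho)^2-\alpha\eta L\big].$$

These give $\alpha\eta\mu>(1-\rho)^2$ and

$$0<A+(1-\rho)u\le\frac{(1+\rho)^2}{\kappa}-(1-\rho)^2=\gamma\Big(1+\frac1{\sqrt\kappa}\Big)\Big(\frac{1+\rho}{\sqrt\kappa}+1-\rho\Big).$$

So $\gamma>0$, and the right side is at most $8\gamma/\sqrt\kappa$. It follows that

$$A\le\frac{8\gamma}{\sqrt\kappa},\qquad u\le5\gamma,\qquad \beta\ge\rho_*^2-u\ge0.6.$$

The first line of (2.6) now yields

$$J_\mu(R)\ge2\beta\alpha\eta\mu-4(1-\rho)u\ge(1-\rho)^2.$$

We also have $\sigma=\beta\nu\alpha\eta\mu\ge0.6\,\nu(1-\rho)^2$ and $\Delta_\mu(R)=A(R+\beta+\rho s_\mu)\le4RA$. Thus $P_\mu(R)\ge0$ implies

$$\frac{800\gamma^3}{\sqrt\kappa}\ge4u^2A\ge0.6\,\nu(1-\rho)^4\ge\frac{6\nu}{\kappa^2}.$$

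Hence $\gamma\ge\nu^{1/3}/(6\sqrt\kappa)$, which suffices. □

### 3.2. General Case

With $\theta=1/2$, Theorem 3.2 gives, for every $F$ and every initial state,

$$EF(x_k)-F(x_*)\le C_0\Big(1-\frac{1}{32(\Gamma+\delta/\mu)}\Big)^k. \tag{3.11}$$

Since $\Gamma+\delta/\mu=O(\kappa/\eta)$, this improves the order $\kappa^2/\eta^2$ stated in [12, Corollary 3.4]. If $\nu\le1$ and $\delta\le\sqrt{\mu L}$, a suitable $\eta$ gives the global factor $1-\Omega(\kappa^{-1/2})$.

The identity in (3.10) involves only the variation of the Hessian along one step. We can therefore remove $\delta$ when the Hessian is Lipschitz. Related bounds for the deterministic heavy-ball method appear in [17].

**Corollary 3.5.** *Suppose that $\nabla^2F$ is $M$-Lipschitz and $z_0^i=x_0$ for all $i$. For $p\in(0,1)$, put*

$$\hat\kappa=\max\Big\{\kappa,\ \frac{M\|\nabla F(x_0)\|}{\mu^2\sqrt p}\Big\}.$$

*Let $\eta^2\le(1+\nu)/\hat\kappa$ and $\alpha=\eta/(8(1+\nu)\mu)$. With probability at least $1-p$, for all $k$ simultaneously,*

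$$F(x_k)-F(x_*)\le\frac{32(1+\nu)\|\nabla F(x_0)\|^2}{p\mu}\Big(1-\frac{\eta}{32(1+\nu)}\Big)^k.$$

*Proof.* We may assume $g_0\ne0$. Use Steps 2 and 3 of Theorem 3.2 with $t=1/8$. Here $h_1\le1/16$ and $h_2\le1/4$, so $h_3\ge\beta$. With $q=1-\eta/(32(1+\nu))$, (3.8) and (3.9) give

$$E_k(V_{k+1}-e_k)\le qV_k,\qquad \alpha\|y_k\|^2\le16\eta V_{k+1},\qquad V_0\le\bar V:=\frac{4(1+\nu)\|g_0\|^2}{\mu}.$$

The last bound uses $B_0=0$, $F_0\le\|g_0\|^2/(2\mu)$ and $\|x_0\|\le\|g_0\|/\mu$.

We need two facts about $e_k$. First, (3.10) and $\delta\le L$ give

$$e_k\le\tfrac14L\alpha^2\|y_k\|^2\le8h_1V_{k+1}\le\tfrac12V_{k+1}.$$

Second, if $V_{k+1}\le2\bar V/p$, then $\alpha\|y_k\|\le4\eta\|g_0\|/(\mu\sqrt p)$. In that case the integral in (3.10) gives

$$a_k-a_k'\le\frac M6\alpha^3\|y_k\|^3\le\frac{\eta^2\hat\kappa}{12(1+\nu)}\,\alpha\|y_k\|^2\le\alpha\|y_k\|^2,$$

and so $e_k=0$.

Let $\tau$ be the first $k$ with $e_k>0$. Set $Z_k=q^{-k}V_k$ for $k\le\tau$, and $Z_k=q^{-\tau-1}(V_{\tau+1}-e_\tau)$ for $k>\tau$. The event $\{\tau\ge k\}$ is determined before iteration $k$. On it, $Z_{k+1}=q^{-k-1}(V_{k+1}-e_k)$. Hence $(Z_k)$ is a nonnegative supermartingale.

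By the maximal inequality, $\sup_kZ_k\le\bar V/p$ with probability at least $1-p$. If $\tau<\infty$, the two facts above give $Z_{\tau+1}\ge V_{\tau+1}/2>\bar V/p$. So on that event $\tau=\infty$, and $F_k\le8V_k\le8q^k\bar V/p$ for all $k$. □

With $\eta=\frac12\sqrt{(1+\nu)/\hat\kappa}$, the bound falls by a constant factor every $O(\sqrt{(1+\nu)\hat\kappa})$ iterations, at an expected cost of $O(N+\Lambda/\mu)$ component gradients. These are the orders of the quadratic case whenever $M\|\nabla F(x_0)\|\le\sqrt p\,\mu L$.

Mere continuity of the Hessian suffices to recover the rate $R$ locally, as in Polyak's deterministic analysis [13].

**Corollary 3.6.** *Let $\alpha<\bar\alpha$, $R<\varrho<1$ and $p\in(0,1)$. If $[S_0]$ is sufficiently small, then $\|x_k-x_*\|^2=O(\varrho^k)$ with probability at least $1-p$. The same holds from any initial state if sufficiently many initial iterations use a fixed steplength below $\bar\alpha_\delta$.*

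*Proof.* Build $\Psi$, $b$ and $W$ from $H=\nabla^2F(0)$ and $r=R$. The remainders below come from the Taylor expansion of $F$ at $0$, so they are uniform over all tables.

Taking $u=H^{-1}y_{k-1}$ in (2.5) shows that increasing $T_k$ by $o([S_k])$ puts $S_k$ in $\mathcal C$. By (3.2), there is $\epsilon_1>0$ such that $W(S_k)\ge\frac12c_1[S_k]$ whenever $[S_k]\le\epsilon_1$.

By Lemma 2.1, $E_kS_{k+1}-\Psi(S_k)$ is $o(\|x_k\|)$ in its first two components and $o(\|x_k\|^2)$ in the third. Also $B_k=b(S_k)+o(\|x_k\|^2)$. The calculation in Theorem 3.1(a) therefore gives

$$E_kW(S_{k+1})\le RW(S_k)+o([S_k])\le\varrho W(S_k)$$

whenever $[S_k]\le\epsilon_2$, for some $\epsilon_2>0$.

For every draw, $T_{k+1}\le T_k+\frac L2\|x_k\|^2$ and $\|y_k\|^2\le2LT_{k+1}$. Hence $[S_{k+1}]\le C[S_k]$ for a constant $C\ge1$. Decrease $\epsilon_2$ so that $C\epsilon_2\le\epsilon_1$, and let $\tau$ be the first $k$ with $[S_k]>\epsilon_2$.

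If $[S_0]\le\epsilon_2$, then $\varrho^{-\min(k,\tau)}W(S_{\min(k,\tau)})$ is a nonnegative supermartingale. For small enough $[S_0]$, the maximal inequality keeps it at most $\frac12c_1\epsilon_2$ with probability at least $1-p$. On that event $\tau=\infty$ and $[S_k]\le\epsilon_2\varrho^k$ for all $k$.

For a steplength below $\bar\alpha_\delta$, the proof of Theorem 3.2 gives $EV_k\to0$. By (3.8) and (2.5), $E[S_k]\to0$. After enough iterations, $[S_k]$ is therefore as small as required with probability at least $1-p/2$. Applying the first statement with $p/2$ proves the second. □

We close with the limits of these results. For quadratics without the divisibility condition, we have proved sharpness only up to the constants in Corollary 3.3. For non-quadratic objectives, we have not proved that the terms involving $\delta$ and $M$ are optimal for finite $N$. Some restriction of this kind is to be expected: as $N\to\infty$ with $\Lambda$ fixed, (2.3) becomes the heavy-ball method, which with constant parameters does not accelerate on the full class of smooth strongly convex functions [7].

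## References

[1] Allen-Zhu, Z., *Katyusha: The first direct acceleration of stochastic gradient methods*, arXiv:1603.05953, 2016.

[2] Bollapragada, R., Chen, T., Ward, R., *On the fast convergence of minibatch heavy ball momentum*, arXiv:2206.07553, 2022.

[3] Defazio, A., Bach, F., Lacoste-Julien, S., *SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives*, Advances in Neural Information Processing Systems, **27**(2014), 1646–1654.

[4] Garg, S., Dereziński, M., *Perfect parallelization in mini-batch SGD with classical momentum acceleration*, arXiv:2605.18609, 2026.

[5] Gazagnadou, N., Gower, R.M., Salmon, J., *Optimal mini-batch and step sizes for SAGA*, International Conference on Machine Learning, 2019.

[6] Ghadimi, E., Feyzmahdavian, H.R., Johansson, M., *Global convergence of the heavy-ball method for convex optimization*, arXiv:1412.7457, 2014.

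[7] Goujaud, B., Taylor, A., Dieuleveut, A., *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291, 2023.

[8] Lee, K., Cheng, A.N., Paquette, E., Paquette, C., *Trajectory of mini-batch momentum: Batch size saturation and convergence in high dimensions*, arXiv:2206.01029, 2022.

[9] Mitliagkas, I., Zhang, C., Hadjis, S., Ré, C., *Asynchrony begets momentum, with an application to deep learning*, Allerton Conference on Communication, Control, and Computing, 2016.

[10] Morin, M., Giselsson, P., *SVAG: Stochastic variance adjusted gradient descent and biased stochastic gradients*, arXiv:1903.09009, 2019.

[11] Nesterov, Y., Introductory Lectures on Convex Optimization: A Basic Course, Kluwer, 2004.

[12] Öztoprak, F., *On the convergence of stochastic aggregated gradient method*, Turk. J. Math. Comput. Sci., **15**(1)(2023), 89–95.

[13] Polyak, B.T., *Some methods of speeding up the convergence of iteration methods*, USSR Computational Mathematics and Mathematical Physics, **4**(5)(1964), 1–17.

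[14] Qian, X., Qu, Z., Richtárik, P., *SAGA with arbitrary sampling*, International Conference on Machine Learning, 2019.

[15] Schmidt, M., Le Roux, N., Bach, F., *Minimizing finite sums with the stochastic average gradient*, Mathematical Programming, **162**(2017), 83–112.

[16] Zhu, F., Heath, R.W., Mitra, A., *A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms*, arXiv:2602.05304, 2026.

[17] *Heavy-ball acceleration beyond quadratics via Verlet energies*, preprint, arXiv:2612.10227, 2026.
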